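# Note on Forgetting and Wide Range No-Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

Noguchi's conditional smooth fictitious play passes countably many no-regret tests, but it drops its observations whenever it refines its categories. We show that forgetting is unavoidable for a player who approximately best responds to a single weighted sample, with weights determined by public labels of the periods. In every finite game without a weakly dominant action, one countable family of tests defeats every such player whose weights on equally labelled observations stay within a bounded ratio. A ratio that tends to infinity, however slowly, is enough to pass this family. A player who draws lots between two samples for each of his actions can pass any countable family without dropping or discounting observations. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

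Key Words: conditional smooth fictitious play, forgetting, similarity-weighted frequency, wide range no-regret.

## 1 Introduction

This note asks whether a fictitious player who wants wide range no-regret can keep his data. Fudenberg and Levine (1999) sort periods into categories and run smooth fictitious play in each. For finitely many replacing schemes a fixed finite partition suffices, and no observation is ever dropped. Noguchi (2003) extends their approach to countably many tests in the sense of Lehrer (2003). His player moves to finer and finer classes and starts a new sample at every move.

The dropped observations are perfectly good ones, so one would like to sort them into the finer classes and keep them. The obvious way to do this fails. In matching pennies, let two situations alternate, and suppose the player pools them until time $T$. Up to then the opponent plays heads in one and tails in the other, and the player wins about half of the time. For the next $T$ periods the opponent does the reverse. A player who has separated the two situations and kept his data loses almost all of these periods. He wins a quarter of the time overall, while a constant action wins half.

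This example does not settle the question. The player could split one small class at a time, or move weight gradually from dissimilar to similar observations. He could use the local averages of Stone (1977) or the similarity-weighted frequencies of Billot et al. (2005), with a similarity that changes over time. He could also keep old observations at a discount.

Our main result, Theorem 1, rules out all these methods when the discount is bounded. Each period carries a public label, chosen by the opponent. The player approximately best responds to a weighted average of past opposing actions. The weights may be any function of the labels, provided that equally labelled observations get weights within a factor $\Lambda$ of each other. If the game has no weakly dominant action, the player fails one of the tests "play $a$ at label $j$ and $b$ elsewhere." Every finite set of these tests can be passed with $\Lambda=1$. Thus the need to forget arises exactly at Noguchi's step from finitely many to countably many tests.

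The bound is sharp in two respects. First, any ratio tending to infinity suffices (Proposition 2); this is essentially Noguchi's footnote 9 on large prior samples. Second, his Theorem 2 holds with no forgetting if each smooth best response is replaced by a lottery between two of them (Theorem 2).

The closest lower bounds that we know point in the opposite direction. Zapechelnyuk (2008) and Schneider and Vodrahalli (2024) show that standard procedures acquire regret when they remember only a recent window. The latter also show that stationary bounded recall strategies must be sensitive to the order of observations. Our player has perfect recall and may choose his weights freely across labels. Restarting upon refinement also appears in Feder et al. (1992), but we know of no earlier proof that it is needed.

Section 2 sets up the model, Section 3 gives the results, and Section 4 concludes. Two auxiliary proofs are in the appendices.

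## 2 The Model

### 2.1 The basic model

A player and an opponent have finite action sets $A$ and $Y$. The player's payoff is $u(a,y)\in[0,1]$, extended bilinearly to mixed actions. For $\lambda\in\Delta(A)$ and $\pi\in\Delta(Y)$, the loss from not best responding is
$$r(\lambda,\pi):=\max_a u(a,\pi)-u(\lambda,\pi).$$
At time $t$ the opponent first announces a *label* $x_t\in\mathbb N$, which does not affect payoffs.[1] Then $a_t$ and $y_t$ are chosen simultaneously and observed. We write $\sigma_t$ for the mixed action that the player's strategy $\sigma$ prescribes at time $t$. The letter $C$ denotes constants that depend only on the game, and $z_+:=\max\{z,0\}$.

### 2.2 No-regret test

A *test* is a pair $(g,I)$ of functions of the history, the current label and the player's current action. The replacing scheme $g$ takes values in $A$, and the activeness function $I$ takes values in $\{0,1\}$. Let $g(t)$ and $I(t)$ be their realized values. A strategy *$c$-passes* a family of tests if, for every test in the family and every opposing strategy,
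$$\limsup_{T\to\infty}\frac{\sum_{t\le T}I(t)[u(g(t),y_t)-u(a_t,y_t)]}{\sum_{t\le T}I(t)}\le c$$
almost surely on the event that the denominator diverges. It *passes* the family if this holds with $c=0$.

Let $g_{j,a,b}$ prescribe $a$ when the current label is $j$, and $b$ otherwise. The countable family $\mathcal G$ consists of these schemes with $I\equiv1$. It includes the constant schemes.

### 2.3 Sampling rule

A *sampling rule* assigns to each $(x_1,\dots,x_t)$, $t\ge2$, a probability vector $(w_{ts})_{s<t}$. The player's assessment is $D_t:=\sum_{s<t}w_{ts}e_{y_s}$, where $e_y$ is the point mass at $y$; $D_1$ is arbitrary. For $\Lambda\ge1$, the rule is *$\Lambda$-retentive* if
$$w_{ts}\le\Lambda w_{ts'}\quad\text{whenever } s,s'<t\text{ and }x_s=x_{s'}.\tag{1}$$
Nothing restricts how weight is divided among different labels, or how this division changes with $t$. Histograms, kernel averages, and nearest neighbor averages that split ties equally are all $1$-retentive.

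A strategy *$c$-follows* the rule if, against every opposing strategy,
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}r(\sigma_t,D_t)\le c,\quad a.s.$$
This allows any vanishing payoff perturbation, any treatment of near ties, and prior samples of vanishing weight.

For a set $E$ of periods, let $w_t(E):=\sum_{s\in E,\,s<t}w_{ts}$. For a set $J$ of labels, let $w_t[J]$ be the total weight on periods with labels in $J$. The weight on the current label is $p_t:=w_t[\{x_t\}]$. For a real sequence $f$, let $(Wf)_t:=\sum_{s<t}w_{ts}f_s$.

### 2.4 Logit response

The *logit response* to a sample $y_1,\dots,y_q$, $q\ge0$, plays $a$ with probability proportional to
$$\exp\Big(\sqrt{8\ln|A|/(q+1)}\ \sum_{s\le q}u(a,y_s)\Big).$$
For $q\ge1$, its loss against the empirical distribution of the sample is at most $C/\sqrt q$. Let $B_s$ be the logit response to $y_1,\dots,y_{s-1}$. By Cesa-Bianchi and Lugosi (2006, Theorem 2.3), for every sequence, every $b\in A$ and every $q$,
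$$\sum_{s\le q}[u(b,y_s)-u(B_s,y_s)]\le C\sqrt q.\tag{2}$$

## 3 The Need to Forget

### 3.1 Failing the tests with one sample

We first translate passing into conditions on the weights alone. Fix a label sequence and $\varepsilon\in(0,1]$. For $f\in[-1,1]^T$, define
$$\Gamma_T(f):=\sum_{t\le T:\ (Wf)_t\ge\varepsilon}(-f_t)_+\ -\sum_{t\le T:\ (Wf)_t>-\varepsilon}(f_t)_+ .$$
Think of $f_t$ as the advantage of one action over another, and of $(Wf)_t$ as the advantage that the player perceives. The first sum counts losses that he is bound to incur. The second counts gains that he might collect.

**Proposition 1** *Suppose that no action is weakly dominant and $0<c\le1$. If some strategy $c$-follows a sampling rule and $c$-passes $\mathcal G$, then for every label sequence and every label $j$,*
$$\limsup_T\frac1T\sum_{t\le T}\sum_{s<t}w_{ts}^2\le C\sqrt c,\tag{3}$$
$$\limsup_T\frac1T\sup_f\Gamma_T(f)\le Cc^{1/4}/\varepsilon,\tag{4}$$
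$$\limsup_T\frac1T\sum_{t\le T:\ x_t=j}(1-p_t)\le C\sqrt c.\tag{5}$$

**Proof.** See Appendix A.[2] ■

The opponent will concentrate on fewer and fewer labels, retaining labels that the player pools with each other. The next lemma makes the selection. For a nonnegative function $\nu$ on pairs, $\nu(R,J)$ denotes its sum over $R\times J$.

**Lemma 1** *Let $R_0,J_0$ be disjoint sets with $K$ elements in all, and let $0<\mu<1$. Suppose that $\nu(R_0\setminus E,J_0\setminus E)>\mu K$ whenever $|E|\le\mu^2K$. Then there are $R\subset R_0$ and $J\subset J_0$ such that $K':=|R|+|J|$ satisfies $\mu^2K/2\le K'\le7\lceil\mu^2K/2\rceil$, and*
$$\nu(R\setminus E,J\setminus E)\ge\mu^3K'/32\quad\text{whenever }|E|\le K'/16.$$

**Proof.** See Appendix B. ■

We can now state the main result.

**Theorem 1** *Suppose that no action is weakly dominant. There is $c_0>0$, depending only on the game, such that for every $\Lambda\ge1$ and $c=c_0\Lambda^{-460}$, no strategy both $c$-follows a $\Lambda$-retentive sampling rule and $c$-passes $\mathcal G$.*

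**Proof.** We may round $\Lambda$ up to an integer. Define, in order,
$$\theta=\frac1{8\Lambda^2},\quad \phi=\frac1{256},\quad \mu=\frac{\theta\phi}{128},\quad \delta=\frac{\mu^3}{32},\quad L=\frac4{\mu^4},\quad \zeta=\frac{\delta^2}{192\Lambda L},$$
$$\alpha=\frac{\zeta}{12\Lambda^3},\quad m=\frac{512\Lambda}{\alpha\delta},\quad n_0=8\Lambda m,\quad \varepsilon=\frac{\zeta}{24\Lambda^2m},\quad \eta=\frac{\alpha\delta}{256m}.$$
Here $L,m,n_0$ are integers, $\varepsilon\le\min\{\mu,\delta/8,\zeta\}$, and $\eta\le\min\{\mu^2,1/(16n_0)\}$. The product $\varepsilon\eta$ is an absolute constant times $\Lambda^{-115}$. Hence, for small $c_0$, the right sides of (3)–(5) are less than $\eta$.

Suppose that a strategy and a rule contradict the theorem. Call period $t$ *pooled* if $p_t<1-\theta$. We construct a label sequence on which a few labels are pooled too often for (5) to hold.

<u>Step 1</u>: There is a label history of length $T_0\ge1$ such that every extension of it, of any length $T\ge T_0$, satisfies
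$$\sum_{t\le T}\sum_{s<t}w_{ts}^2\le\eta T,\qquad \Gamma_T(f)\le\eta T\ \text{ for all }f\in[-1,1]^T.\tag{6}$$
Otherwise we could extend repeatedly and obtain a label sequence on which one of these inequalities fails infinitely often, contrary to (3) or (4). We consider only extensions of this history.

For a set $E\subset\{1,\dots,T\}$, apply (6) to $f=\mathbf 1_E-\mu$. This gives $\mu\cdot\#\{t\le T:w_t(E)\ge2\mu\}\le|E|+\eta T$. Consequently,
$$|E|\le\mu^2T\quad\Longrightarrow\quad\sum_{t\le T}w_t(E)\le4\mu T.\tag{7}$$

<u>Step 2</u>: A *round* on a finite set of labels announces each of them once. We construct nonempty sets $S_0\supset S_1\supset\cdots$. Stage $i$ consists of rounds on $S_i$, and ends when $L^in_0$ rounds have been played in all stages together. Write $T$ for the time at which it ends, $n=L^in_0$ and $K=|S_i|$. We maintain two properties.

(H1) Up to time $T$, each label in $S_i$ occurs exactly $n$ times, and there are at most $\mu^2nK$ other periods. In particular, $nK\le T\le2nK$.

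(H2) Up to time $T$, at least $\phi nK$ periods with labels in $S_i$ are pooled.

Let $S_0$ consist of at least $T_0/\mu^2$ unused labels. Then (H1) holds. An unpooled period of stage $0$ has $\sum_sw_{ts}^2\ge p_t^2/n_0\ge1/(4n_0)$. By (6), there are at most $8\eta n_0^2K\le n_0K/2$ such periods, so (H2) holds.

Steps 3–6 pass from stage $i$ to stage $i+1$.

<u>Step 3</u>: We choose $S_{i+1}$. For distinct $j,k\in S_i$, let
$$\nu(j,k):=\frac1n\sum_{t\le T:\ x_t=j}w_t[\{k\}].$$
By (H2), the periods with labels in $S_i$ put total weight at least $\theta\phi nK=128\mu nK$ on labels other than their own. By (H1) and (7), at most $8\mu nK$ of this falls outside $S_i$. Thus $\nu$ has total mass at least $120\mu K$. A uniformly random division of $S_i$ shows that there is a partition $S_i=R_0\cup J_0$ with $\nu(R_0,J_0)\ge30\mu K$.

Delete any set of at most $\mu^2K$ labels. The deleted rows of $\nu$ have mass at most $\mu^2K$. The deleted columns have mass at most $8\mu K$, by (7). More than $\mu K$ remains, so Lemma 1 gives $R$, $J$ and $K'$ with
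$$\nu(R\setminus E,J\setminus E)\ge\delta K'\quad\text{whenever }|E|\le K'/16.\tag{8}$$

Let $S_{i+1}:=R\cup J$ and $N:=Ln$, and let $T'$ be the time at which stage $i+1$ ends. The periods up to $T'$ with labels outside $S_{i+1}$ number at most $T\le4nK'/\mu^2=\mu^2NK'$. Hence (H1) is preserved.

Put $\ell:=N/(4m)$, which is a multiple of $2\Lambda$. Since $T'\le2NK'$, (6) gives
$$\Gamma_{T'}(f)\le\alpha\delta\ell K'/32\quad\text{for all }f\in[-1,1]^{T'}.\tag{9}$$
Assume, for a contradiction, that (H2) fails at stage $i+1$.

<u>Step 4</u>: We select a short window. Call a period *late* if it lies in rounds $N/2+1,\dots,N$. Before a late period $t$, each label $k\in S_{i+1}$ has occurred between $N/2$ and $N$ times. By (1),
$$\frac{w_t[\{k\}]}{\Lambda N}\le w_{ts}\le\frac{2\Lambda\, w_t[\{k\}]}{N}\quad\text{for } s<t,\ x_s=k.\tag{10}$$

Define $h\in\{0,1\}^{T'}$ recursively. Let $h_t=1$ exactly when $t$ is late and unpooled, $x_t\in R$, and $(Wh)_t<1/m$. If $h_t=1$ and the label $x_t$ already carries $q$ ones, then (10) gives $q/(2\Lambda N)<1/m$. So each label carries at most $8\Lambda\ell$ ones.

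Divide the late rounds into $m$ consecutive windows of $2\ell$ rounds. Together they contain fewer than $4\phi m\ell K'$ pooled periods and at most $8\Lambda\ell K'$ ones. By Markov's inequality, some window contains both at most $8\phi\ell K'$ pooled periods and at most
$$H:=16\Lambda\ell K'/m=\alpha\delta\ell K'/32$$
ones. Fix this window, and reset $h$ to zero after it.

At most $16\phi K'=K'/16$ labels have more than $\ell/2$ pooled periods in the window. Remove them from $R$ and $J$ to obtain $R'$ and $J'$. Every remaining label has at least $\ell/2$ unpooled periods in each half of the window. By (8), $\nu(R',J')\ge\delta K'$.

<u>Step 5</u>: We show that the weight which $R'$ placed on $J'$ has not disappeared.

Let $R''$ be the set of $j\in R'$ with $\nu(\{j\},J')\ge\delta/2$. Rows of $\nu$ sum to at most one, so $|R''|\ge\delta K'/2$. Let $F$ be the set of periods $t\le T$ with $x_t\in R''$ and $w_t[J']\ge\delta/4$. Each label in $R''$ has at least $\delta n/4$ periods in $F$.

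Let $P$ be the set of unpooled periods in the second half of the window with labels in $R''$. Then $|P|\ge\delta\ell K'/4$. Let $P_0:=\{t\in P:w_t[J']<\zeta\}$, and define
$$f_t:=\begin{cases}-1&\text{if } t\le T\text{ and }x_t\in J',\\ \delta/8&\text{if } t\in F,\\ -\zeta&\text{if } t\in P_0,\\ 0&\text{otherwise.}\end{cases}$$
For $t\in F$ we have $(Wf)_t\le\delta/8-\delta/4\le-\varepsilon$. For $t\in P_0$, (10) gives
$$(Wf)_t\ge\frac\delta8\cdot\frac{\delta n}4\cdot\frac1{2\Lambda N}-\zeta-\zeta=\zeta\ge\varepsilon.$$
Hence $\Gamma_{T'}(f)\ge\zeta|P_0|$. Since $\alpha\le\zeta$, (9) implies $|P_0|\le\delta\ell K'/8$. Therefore the set
$$P_1:=\{t\in P: w_t[J']\ge\zeta,\ h_t=0\}$$
has at least $\delta\ell K'/8-H$ elements. By the definition of $h$, we have $(Wh)_t\ge1/m$ on $P_1$.

<u>Step 6</u>: We show that this remaining weight can be exploited.

For each label in $J'$, choose $\ell/(2\Lambda)$ of its unpooled periods in the first half of the window. Let $\chi$ be the indicator of the chosen periods, and now define
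$$f:=h+\chi-\alpha\mathbf 1_{P_1}-(1/m+\varepsilon).$$
The supports of $h$, $\chi$ and $\mathbf 1_{P_1}$ are disjoint. Thus $f\in[-1,1]^{T'}$, and $f$ is positive only where $h$ or $\chi$ is. Consider three kinds of periods.

- If $h_t=1$ and $t$ precedes the window, then $(Wf)_t=(Wh)_t-1/m-\varepsilon<-\varepsilon$.

- If $\chi_t=1$, then $t$ is unpooled and $x_t\notin R$, so $w_t[R]\le\theta$. By (10),
$$(Wh)_t\le\theta\cdot\frac{2\Lambda}N\cdot8\Lambda\ell=\frac1{2m},\qquad (W\chi)_t\le\frac{2\Lambda}N\cdot\frac\ell{2\Lambda}=\frac1{4m}.$$
Again $(Wf)_t<-\varepsilon$.

- If $t\in P_1$, then (10) gives
$$(W\chi)_t\ge\frac{\zeta}{\Lambda N}\cdot\frac{\ell}{2\Lambda}=3\varepsilon,\qquad \alpha(W\mathbf 1_{P_1})_t\le\alpha\cdot\frac{2\Lambda}N\cdot\ell=\varepsilon.$$
Thus $(Wf)_t\ge\varepsilon$, while $f_t\le-\alpha$.

Only the ones of $h$ inside the window can contribute to the second sum in $\Gamma_{T'}(f)$. Hence
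$$\Gamma_{T'}(f)\ge\alpha|P_1|-H\ge\alpha\delta\ell K'/8-2H=\alpha\delta\ell K'/16.$$
This contradicts (9). So (H2) is preserved, and the construction continues forever.

<u>Step 7</u>: The nested sets $S_i$ eventually equal one set $S$. Lemma 1 gives $|S|\le7\lceil\mu^2|S|/2\rceil$, which forces $|S|\le7$. At the end $T$ of every later stage, (H1) and (H2) give
$$\sum_{j\in S}\ \sum_{t\le T:\ x_t=j}(1-p_t)\ge\theta\phi T/2=64\mu T.$$
By (5), the left side is eventually below $7\eta T$. This is a contradiction. ■

The next result shows that the boundedness of $\Lambda$ cannot be weakened. Its strategy is that of Noguchi's Theorem 1, with convenient switching dates.

**Proposition 2** *Let $\Lambda_t\ge1$ be nondecreasing, with limit $\Lambda_\infty\le\infty$. There are a sampling rule satisfying (1) with $\Lambda_t$ at each time $t$, and a strategy that passes $\mathcal G$ and $(C/\sqrt{\Lambda_\infty})$-follows this rule.*

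**Proof.** Epoch $i$ consists of the periods $2^{i-1}\le t<2^i$. Give such a period the category $(i,\min\{x_t,i\})$, and play the logit response to the earlier periods of that category. Up to time $T$ there are $K_T=O(\log^2T)$ categories, and $g_{j,a,b}$ is constant on each category with $i>j$. By (2) and the Cauchy–Schwarz inequality, the regret of the mixed actions is $O(\sqrt{K_TT})$. The strong law for bounded martingale differences then shows that the strategy passes $\mathcal G$.

For a period in a category $\gamma$ of epoch $i$, put weight $1$ on each earlier period of $\gamma$. Put weight $1/\Lambda_{2^{i-1}}$ on each period before the epoch with the same value of $\min\{x,i\}$. Normalize, using uniform weights if all these are zero. Then (1) holds with $\Lambda_t$.

Let $o_\gamma$ be the total unnormalized weight on periods before the epoch. In the $(q+1)$th period of $\gamma$, $q\ge1$,
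$$r(\sigma_t,D_t)\le\frac C{\sqrt q}+\frac{Co_\gamma}{o_\gamma+q}\le\frac{C(1+\sqrt{o_\gamma})}{\sqrt q}.$$
The sum of the losses up to $T$ is therefore at most $K_T+C\sqrt{K_TT}+C(T\sum_\gamma o_\gamma)^{1/2}$, where $\gamma$ ranges over the categories used so far. Finally, $\sum_\gamma o_\gamma\le\sum_{i:\,2^{i-1}\le T}2^{i-1}/\Lambda_{2^{i-1}}$, whose ratio to $T$ has upper limit at most $2/\Lambda_\infty$. ■

### 3.2 Passing the tests with two samples

In the example of the Introduction, the opponent knows when the player will switch to a finer class. We now average over the switching date.[3]

Given tests $\{(g_k,I_k)\}_{k\ge1}$, let $\mathcal D_i$ be the finite partition of triples (history, current label, action) according to the values of the first $i$ tests, as in Noguchi (2003). Let $\mathcal D_0$ be trivial. The *complete sample* of a class $\beta\in\mathcal D_i$ consists of the opposing actions in all past periods that fell in $\beta$. Let $B(\beta)$ be the logit response to it.

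**Theorem 2** *For every finite game and every countable family of tests, there is a strategy of the following form that passes the family. In each period, each action $a$ is assigned a positive weight $\omega[a]$ and a lottery $Z(a)$ between $B(\beta)$ and $B(\beta')$. Here $\beta\supset\beta'$ are the classes of two consecutive partitions in which the period falls if $a$ is played. The mixed action solves*
$$\sum_a\sigma_t[a]\,\omega[a]\,(Z(a)-e_a)=0.\tag{11}$$

Equation (11) is Noguchi's weighted fixed point condition. If the tests depend only on the current label, as in $\mathcal G$, the construction gives $\omega[a]$ and $Z(a)$ that do not depend on $a$. Then $\sigma_t$ is just a lottery between responses to two undiscounted samples.

**Proof.** We may assume $I_1\equiv1$.

<u>Step 1</u>: Choose integers $N_i$, $i\ge0$, with $N_i\ge(i+1)^4\,\#\mathcal D_{i+1}$ and $\ln(N_{i+1}/N_i)\ge(i+1)^2$. For $v\in[0,1)$, let $N_i(v):=N_i^{1-v}N_{i+1}^v$.

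Let $\beta_0\supset\beta_1\supset\cdots$ be the classes in which the current period falls if $a$ is played, and let $q_0\ge q_1\ge\cdots$ be their sample sizes. Let $i(v)$ be the least $i$ with $q_i<N_i(v)$. We say that $v$ *uses* the class $\beta_{i(v)}$ of level $i(v)$. Put
$$Z(a):=\int_0^1B(\beta_{i(v)})\,dv.$$
If $i_0$ is the least $i$ with $q_i<N_{i+1}$, then $i(v)\in\{i_0,i_0+1\}$ for every $v$. Thus $Z(a)$ has the stated form. Write $Z_t$ for the value of $Z(a_t)$ at time $t$.

<u>Step 2</u>: Fix a test $k$ and a realized history, and let $n:=\sum_{t\le T}I_k(t)$. We claim that, if $n\to\infty$,
$$\sum_{t\le T}I_k(t)[u(g_k(t),y_t)-u(Z_t,y_t)]\le o(n).\tag{12}$$
Fix $i_1\ge k$. Each $v$ uses levels up to $i_1$ in at most $\sum_{i\le i_1}N_{i+1}\#\mathcal D_i$ periods, which is a constant.

Take $i\ge i_1$ and a class $\beta\in\mathcal D_i$ on which $I_k=1$. The scheme $g_k$ is constant on $\beta$. Suppose that $\beta$ has $q$ periods up to time $T$. A given $v$ uses the subclasses of $\beta$ in $\mathcal D_{i+1}$ only if $N_i(v)\le q$.

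If $v$ uses such a subclass, it does so in consecutive periods of that subclass, numbered $q'+1,\dots,q''$. Here $q'$ is the number of periods of the subclass among the first $\lceil N_i(v)\rceil$ periods of $\beta$. The regret of the logit response over the first $q'$ periods is at least $-q'$. By (2), its regret over the used periods is therefore at most $C\sqrt{q''}+q'$.

Over the subclasses of $\beta$, the numbers $q'$ sum to at most $2N_i(v)$. Moreover,
$$\int_0^1N_i(v)\,\mathbf 1\{N_i(v)\le q\}\,dv\le\frac q{\ln(N_{i+1}/N_i)}\le\frac q{(i+1)^2}.$$
Summing over $\beta$, level $i+1$ contributes at most $C\sqrt{n\,\#\mathcal D_{i+1}}+2n/(i+1)^2$ to (12). It contributes nothing unless $N_i\le n$, and in that case $\#\mathcal D_{i+1}\le n/(i+1)^4$. Hence the levels above $i_1$ contribute at most $(C+2)n/i_1$ together. Since $i_1$ is arbitrary, (12) follows.

<u>Step 3</u>: We choose the weights multiplicatively, following Blum and Mansour (2007) and Cesa-Bianchi et al. (2007). Let $d_t:=u(Z_t,y_t)-u(a_t,y_t)$, and for $j,k\ge1$ let
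$$M_T^{kj}:=\prod_{t\le T}(1+2^{-j}I_k(t)d_t).$$
At time $t$, put $\omega[a]:=\sum_{k,j}2^{-k-2j}M_{t-1}^{kj}I_k$, with $I_k$ evaluated at the action $a$. This is finite and positive. The positive stochastic matrix with columns $Z(a)$ has a stationary distribution $\lambda$. Taking $\sigma_t[a]$ proportional to $\lambda[a]/\omega[a]$ solves (11).

The nonnegative process $\sum_{k,j}2^{-k-j}M_T^{kj}$ has increments $\omega[a_t]d_t$, whose conditional mean is zero by (11). It is therefore a martingale, and it is almost surely bounded. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, almost surely, for all $k$ and $j$,
$$\sum_{t\le T}I_k(t)d_t\le2^{-j}\sum_{t\le T}I_k(t)+O(1).$$
Add this to (12), divide by $n$, let $T\to\infty$, and then let $j\to\infty$. ■

## 4 Conclusion

For a player who responds to one sample with label-dependent weights, Noguchi's construction cannot be improved to keep old observations at any fixed discount, unless some action is weakly dominant. A discount factor that tends to zero is enough, and so is a lottery between two complete samples.

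We have not optimized the exponent in Theorem 1. The best attainable error lies between constant multiples of $\Lambda^{-460}$ and $\Lambda^{-1/2}$. The lower bound makes no claim about sample weights that depend on the actions played, including the player's current action.

## Appendix A

**Proof of Proposition 1.**

<u>Step 1</u>: We reduce the game to a choice between two actions. Treat actions with identical payoffs as one. The points of full support in $\Delta(Y)$ with a unique best response are dense. Two of them have different best responses, since otherwise some action would be weakly dominant.

Move along the segment from the first of these points to the second. Let $a^-$ be the initial best response, $\pi(0)$ the last point at which it is optimal, and $a^+$ an action that is optimal just beyond. Parametrize a short piece of the segment affinely as $\pi(z)$, $z\in[-1,1]$, so that $a^-$ is uniquely optimal for $z<0$ and $a^+$ is optimal for $z\ge0$. Then $u(a^+,\pi(z))-u(a^-,\pi(z))=\kappa z$ for some $\kappa>0$.

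Put $\xi(\cdot):=[u(a^+,\cdot)-u(a^-,\cdot)]/\kappa$. Under $\pi(z)$, the variable $\xi(y)$ has mean $z$ and variance bounded away from zero.

For $b\in(0,1]$, every action other than $a^-$ loses at least $b/C$ against $\pi(-b)$. Hence, for all $\lambda$ and $D$,
$$\kappa\,\xi(D)_+\le r(a^-,D)\le r(\lambda,D)+1-\lambda[a^-]\le r(\lambda,D)+\frac Cb\,r(\lambda,\pi(-b)).\tag{13}$$

Next, let $\psi(f,z):=z_+/\varepsilon-(f+z/\varepsilon)_+$ for $f,z\in[-1,1]$. Then $|\psi|\le1$, and $\psi$ is $(1/\varepsilon)$-Lipschitz in $z$. Comparing terms according to the sign of $f_t$ gives
$$\Gamma_T(f)\le\sum_{t\le T}\psi(f_t,(Wf)_t).$$

For a mixed action $\lambda$, the affine function $U(z):=[u(\lambda,\pi(z))-u(a^-,\pi(z))]/\kappa$ satisfies $z_+-U(z)=r(\lambda,\pi(z))/\kappa\ge0$ on $[-1,1]$. Let $q$ be its slope, truncated to $[0,1]$. Then $U(z)\le qz$ on $[-1,1]$, so
$$(f+z/\varepsilon)_+\ge q(f+z/\varepsilon)\ge U(f)+U(z)/\varepsilon.$$
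It follows that
$$\kappa\,\psi(f,z)\le u(a^-,\pi(f))-u(\lambda,\pi(f))+r(\lambda,\pi(z))/\varepsilon.\tag{14}$$

<u>Step 2</u>: Fix the labels. We use opponents who play $\pi(f_t)$ independently over time, for a fixed sequence $f$. By Fatou's lemma, the almost sure bounds in "$c$-follows" and "$c$-passes" also hold for expectations.

Let $E$ be either $\{t:t>k\}$ or $\{t:x_t=j\}$. With $b=\sqrt c$, take $f_t=-b$ on $E$ and $f_t=1$ elsewhere. Some scheme in $\mathcal G$ is a best response in all but finitely many periods. So the average of $\mathbb E\,r(\sigma_t,\pi(f_t))$ has upper limit at most $c$, and (13) gives
$$\limsup_T\frac1T\sum_{t\le T,\ t\in E}\mathbb E\,\xi(D_t)_+\le C\sqrt c.$$
For $t\ge2$ we have $\mathbb E\,\xi(D_t)=(1+b)w_t(E^c)-b$. Therefore $w_t(E^c)\le b+\mathbb E\,\xi(D_t)_+$, and
$$\sum_sw_{ts}^2\le C\operatorname{Var}\xi(D_t)\le C\,\mathbb E|\xi(D_t)|\le C\big(b+2\,\mathbb E\,\xi(D_t)_+\big).$$
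The second choice of $E$ proves (5). The first proves (3) and, for every $k$,
$$\limsup_T\frac1T\sum_{t\le T}w_t(\{1,\dots,k\})\le C\sqrt c.\tag{15}$$

<u>Step 3</u>: Let $\Psi:=\limsup_T\frac1T\max_f\sum_{t\le T}\psi(f_t,(Wf)_t)$. Choose horizons $T_i$ and maximizers $f^i$ whose averages tend to $\Psi$. By (15), we may also require that $T_{i-1}/T_i\to0$ and that the average of $w_t(\{1,\dots,T_{i-1}\})$ over $t\le T_i$ be at most $C\sqrt c$.

Let $f$ agree with $f^i$ on $(T_{i-1},T_i]$, and put $z:=Wf$. On this interval, $|z_t-(Wf^i)_t|\le2w_t(\{1,\dots,T_{i-1}\})$. Hence
$$\limsup_T\frac1T\sum_{t\le T}\psi(f_t,z_t)\ge\Psi-C\sqrt c/\varepsilon.\tag{16}$$

Against the opponent given by $f$, we have $\mathbb ED_t=\pi(z_t)$ for $t\ge2$, and
$$\mathbb E\|D_t-\pi(z_t)\|_1\le\Big(|Y|\sum_sw_{ts}^2\Big)^{1/2}.$$
Since $r(\lambda,\cdot)$ is $2$-Lipschitz, (3) and Jensen's inequality show that the average of $\mathbb E\,r(\sigma_t,\pi(z_t))$ has upper limit at most $Cc^{1/4}$. Now apply (14) with $\lambda=\sigma_t$, and use the test of the constant action $a^-$. The left side of (16) is then at most $Cc^{1/4}/\varepsilon$. Thus $\Psi\le Cc^{1/4}/\varepsilon$, which proves (4). ■

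## Appendix B

**Proof of Lemma 1.** For a nonnegative function on $R_0\times J_0$, the *load* of an element is the sum over the pairs containing it. Among the functions $0\le\nu'\le\nu/\mu$ with all loads at most one, take one of greatest total mass. Call an element *full* if its load is one.

On a pair with no full element, maximality gives $\nu'=\nu/\mu$. These pairs therefore have $\nu$-mass at most $\mu K$. By hypothesis, more than $\mu^2K$ elements are full. By symmetry, we may take a set $R\subset R_0$ of exactly $\lceil\mu^2K/2\rceil$ full elements.

For $k\in J_0$, let $l_k:=\nu'(R,\{k\})\le1$, so that $\sum_kl_k=|R|$. Include each $k$ in $J$ independently, with probability
$$\rho_k:=\min\{1,\ l_k+|R|/K\}.$$
Then $\mathbb E|J|\le2|R|$. On $R\times J$, put $\nu''(j,k):=\nu'(j,k)/\rho_k$. Each element of $J$ has load at most one, and $\nu''\le2\nu/\mu^3$.

The load $X_j$ of $j\in R$ has mean one and is a sum of independent terms in $[0,1]$. Hence $\mathbb EX_j^2\le2$, and
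$$\mathbb E\min\{X_j,1\}\ge\mathbb E[X_j-X_j^2/4]\ge1/2.$$
Scale down each row with $X_j>1$ until its load is one. All loads are now at most one. The total mass $X$ satisfies $X\le|R|$ and $\mathbb E[X-|J|/8]\ge|R|/4$.

Fix an outcome with $X\ge|R|/4+|J|/8$. Then $|J|\le6|R|$, which gives the bounds on $K'$, and $X\ge K'/8$. Deleting at most $K'/16$ elements leaves mass at least $K'/16$. The remaining pairs therefore have $\nu$-mass at least $\mu^3K'/32$. ■

## Footnotes

1. Labels can be produced inside Noguchi's model. Fix $y'\in Y$, and parse the opponent's play into blocks. A block consists of $x-1$ plays of $y'$, one play of another action, and then one *trial* period, which receives the label $x$. The indicator of trial periods is an activeness function that does not depend on the player's current action. With this activeness function, $\mathcal G$ is covered by his Corollary 1. The proof of our Theorem 1 applies unchanged to rules that sample from trial periods, since it uses only opponents whose labels and mixed actions are fixed in advance.

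2. Inequality (4) is an approximate form of the maximum principle of potential theory; see Dellacherie et al. (2014) for matrices. Steering an approximate best responder through his accumulated data is the method of Braverman et al. (2018) and Schneider and Vodrahalli (2024).

3. Thresholds spread evenly on a logarithmic scale are familiar from online search (El-Yaniv et al. (2001)). Schneider and Vodrahalli (2024) average over restarting dates, for a different purpose.
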